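# The Price of Asynchronous Aggregation in Hierarchical Split Federated Learning: A Tight $\log^4 T$ Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical split federated learning (HierSFL) averages different parts of a model at different frequencies. When the clocks that trigger these averages are not aligned, the clients may never again hold a common model. We determine the cost of this asynchrony, with a learning rate that does not shrink with the aggregation periods. For smooth convex losses in the interpolation regime, we identify a relaxation time $\mathcal R$ that depends on the losses and the frequencies, but not on the timing. No aggregation rule with these frequencies halves the error from every start in fewer than $\mathcal R/48$ iterations. Conversely, clocks with arbitrary periods up to $T$, arbitrary offsets and bounded jitter need only $O(\mathcal R\log^4T)$ iterations. The fourth power is optimal, even for two clients that average their layers in round-robin order. For quadratic losses and periodic clocks, the optimal factor is instead $\log^2T$. Bursts of aggregation can raise it to $T^{1-o(1)}$. The main upper bound follows from an oracle inequality that needs no interpolation and also covers a class of non-convex models.**

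## I. Introduction

Split federated learning (SFL) places the first layers of a model on the clients and the remaining layers on a server. Zhang *et al.* [1] studied its client-edge-cloud version, HierSFL. An edge server can average its server-side copies at no communication cost, so their algorithm does this in every iteration and averages the client-side copies less often. They asked whether such disparate frequencies permit convergence, whether they help, and how the split point matters. Asynchronous aggregation also arises in partial model averaging [2] and streaming synchronization [3], where layers take turns on a link.

The analyses in [1], [2], [4], [5] cover general non-convex losses by accumulating client drift step by step. They are informative when $\eta LT\lesssim1$, where $\eta$ is the learning rate, $L$ the smoothness constant and $T$ the longest period. Comparing two such upper bounds does not tell us which schedule is faster. Indeed, [6] lists the advantage of a shared server-side model as theoretically unexplained. More recent work studies the effect of the cut on generalization [7]. Under interpolation, [8] allows $\eta\asymp1/L$ and [9] derives minimax rates, but both synchronize the whole model at once and are tight only over a problem class.

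Three questions therefore remain. **(1)** On a given problem, what determines the convergence time when every layer and server has its own clock? **(2)** At fixed frequencies, how much can the timing matter? **(3)** Is it enough to require that every layer be aggregated sufficiently often?

We answer **(1)** by bounding the time $H$ needed to halve the error from both sides by a variational quantity $\mathcal R$, on every instance. We answer **(2)** and **(3)** by determining the largest possible ratio $H/\mathcal R$, as shown in Table I. In particular, the answer to **(3)** is no: aggregations must also be spread out.

**Table I.** Worst-case order of $H/\mathcal R$ for smooth convex interpolating losses and a fixed number of tiers.

| Schedule | Order of $H/\mathcal R$ |
|---|---|
| Boundedly many regular clocks, or memoryless clocks | $1$ |
| Arbitrary periods and offsets, quadratic losses | $\log^2T$ |
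| Arbitrary periods and offsets, with or without jitter | $\log^4T$ |
| Only the longest gaps are bounded | $T^{1-o(1)}$ |

Several ingredients have precedents. The penalized energy below, and its link to randomly timed averaging, follow Hanzely and Richtárik [10]. Monotonicity of the distance to a solution is standard for projection methods [11], and our dyadic argument is in the spirit of the Rademacher–Menshov inequality. For quadratics, we use Kaplan's Hilbert-transform method [12], and our lower bound parallels Oswald's logarithmic example for successive over-relaxation [13]. Cones generated by a prescribed orbit appear in Hundal [14]. To our knowledge, the nonlinear multiscale estimate and its matching construction are new.

Section II describes the system. Section III analyzes its convergence, Section IV proves tightness, and Section V concludes.

## II. Asynchronous Hierarchical Split Federated Learning Systems

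### A. States and Aggregators

There are $N$ clients with losses $f_1,\dots,f_N$ on a Euclidean space whose coordinates are divided into layers. Let $\mathbf w_n$ consist of the client-side sub-model of client $n$ and the server-side copy kept for it. For a state $\mathbf w=(\mathbf w_1,\dots,\mathbf w_N)$, set

$$\|\mathbf w\|^2=\frac1N\sum_n\|\mathbf w_n\|^2,\qquad F(\mathbf w)=\frac1N\sum_nf_n(\mathbf w_n).$$

A state is *synchronized* if its components coincide. We write $\bar{\mathbf w}$ for the synchronized state given by their mean.

An *aggregator* $a$ is a group of clients together with a layer. When it *fires*, that layer is averaged over the group. This is the map $\mathbf w\mapsto\mathbf w-Q_a\mathbf w$, where the orthogonal projection $Q_a$ extracts the deviations from the group mean in that layer.

Every layer has a cloud aggregator, whose group contains all clients. The other groups are arbitrary and may overlap. Let $\chi$ be the largest number of aggregators that involve one client-layer pair. In a hierarchy, $\chi$ is the number of server tiers. Then

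$$\sum_a\|Q_a\mathbf w\|^2\le\chi\|\mathbf w\|^2.\tag{1}$$

### B. Aggregation Schedules

Aggregator $a$ has an integer nominal period $\tau_a\ge1$ and a set $\mathcal T_a\subset\{1,2,\dots\}$ of firing times, which is deterministic unless stated otherwise. Let $T=\max_a\tau_a$. A schedule is

- *bounded* if each $a$ fires in every window of $\tau_a$ consecutive iterations;
- *regular* if, in addition, any two firings of $a$ are at least $\tau_a/2$ apart;
- *periodic* if each $\mathcal T_a$ is a residue class modulo $\tau_a$.

No divisibility or alignment is required. A *clock* is a pair $(\tau_a,\mathcal T_a)$, and $m$ denotes the number of distinct clocks.

**Algorithm 1** Asynchronous HierSFL

```
1: Start from a state w^0;
2: for t = 1, 2, ... do
3:   Every client, with its edge server, takes one stochastic
     gradient step of size η on its entire model;
4:   The aggregators scheduled at time t fire, in any order;
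5:   Call the resulting state w^t;
6: end for
```

The algorithm of [1] has edge period $\tau_1$ for client-side layers, edge period $1$ for server-side layers, and cloud period $\tau_1\tau_2$. It has $\chi=2$ and $m\le3$.

## III. Convergence Analysis of Asynchronous HierSFL

The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ involve only absolute constants, and $\log$ has base two.

### A. Preliminaries

**Assumption 1.** *(Local Step). The losses are differentiable and nonnegative. Stochastic gradients are unbiased and freshly sampled. For some $\gamma\ge0$ and all $n,\mathbf x,\mathbf z$,*

$$\mathbb E\|\mathbf x-\eta\tilde\nabla f_n(\mathbf x)-\mathbf z\|^2\le(1+\gamma)\|\mathbf x-\mathbf z\|^2-\eta f_n(\mathbf x)+4\eta f_n(\mathbf z),\tag{2}$$

*and $\eta\,\mathbb E\|\tilde\nabla f_n(\mathbf x)\|^2\le2f_n(\mathbf x)$.*

This assumption is in force throughout. It places no bound on data heterogeneity, and it holds in the following two cases.

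*1) Convex losses:* Suppose each mini-batch loss $\ell$ is nonnegative, convex and $L$-smooth, and $\eta\le1/L$. Put $\mathbf a=\nabla\ell(\mathbf x)$ and $\mathbf b=\nabla\ell(\mathbf z)$. Then

$$\langle\mathbf a,\mathbf x-\mathbf z\rangle\ge\ell(\mathbf x)-\ell(\mathbf z)+\frac{\|\mathbf a-\mathbf b\|^2}{2L},$$

$$\|\mathbf a\|^2-\|\mathbf a-\mathbf b\|^2\le\tfrac12\|\mathbf a\|^2+\|\mathbf b\|^2\le L\ell(\mathbf x)+2L\ell(\mathbf z),$$

where we used $\|\nabla\ell\|^2\le2L\ell$. Expanding the square gives Assumption 1 with $\gamma=0$.

*2) Nearly linear models:* Suppose $\ell=\frac12\|\mathbf r\|^2$, where the Jacobian of the residual $\mathbf r$ has norm at most $\sqrt L$ and differs by at most $\epsilon$ between any two points. Such a loss need not be convex. For some $\mathbf e$ with $\|\mathbf e\|\le\epsilon\|\mathbf x-\mathbf z\|$,

$$\langle\nabla\ell(\mathbf x),\mathbf x-\mathbf z\rangle=\langle\mathbf r(\mathbf x),\mathbf r(\mathbf x)-\mathbf r(\mathbf z)+\mathbf e\rangle\ge\ell(\mathbf x)-2\ell(\mathbf z)-\|\mathbf e\|^2.$$

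Again $\|\nabla\ell\|^2\le2L\ell$, so Assumption 1 holds for $\eta\le1/(2L)$ with $\gamma=2\eta\epsilon^2$.

Our results are expressed through the energy

$$\Psi(\mathbf w)=4\eta F(\mathbf w)+\sum_a\frac{\|Q_a\mathbf w\|^2}{\tau_a}.\tag{3}$$

It depends on the frequencies, but not on the firing times. The cloud aggregators ensure that $\|\mathbf w-\bar{\mathbf w}\|^2\le T\Psi(\mathbf w)$.

The next assumption is needed only from Section III-C onward.

**Assumption 2.** *(Interpolation). The set $\mathcal X^*$ of synchronized states with $F=0$ is nonempty.*

### B. Convergence Proof

Lemma 1 bounds the disagreement that aggregators find when they fire. The difficulty is that disagreement could be small at these moments and large in between. Lemmas 2 to 4 extend the bound to windows of length $1,2,4,\dots$ before each firing.

For a firing $e$, let $t_e$ be its time, $Q_e$ its projection, and $\mathbf j_e$ the vector it subtracts from the state. Fix states $\mathbf w^0,\mathbf z$ and a horizon $K\ge T$ with $\gamma K\le1/2$. Define

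$$D=\|\mathbf w^0-\mathbf z\|^2+K\Psi(\mathbf z),\qquad A=\eta\sum_{t=0}^{K-1}\mathbb EF(\mathbf w^t),$$

$$J=\mathbb E\sum_{t_e\le K}\|\mathbf j_e\|^2,\qquad Z=\mathbb E\sum_{t_e\le K}\|Q_e\mathbf z\|^2.$$

A regular schedule fires $a$ at most $\lceil2h/\tau_a\rceil$ times in $h$ consecutive iterations. Hence it satisfies

$$Z\le3K\sum_a\|Q_a\mathbf z\|^2/\tau_a.\tag{4}$$

If $\mathbf z$ is synchronized, then $Z=0$ and (4) holds for every schedule. Lemmas 1 and 2 allow any schedule satisfying (4), including random schedules that depend on the past.

**Lemma 1.** *(Comparison). If $s\le t$ and the square-integrable state $\mathbf v$ is determined by time $s$, then*

$$\begin{aligned}\mathbb E\|\mathbf w^t-\mathbf v\|^2\le{}&\mathbb E\|\mathbf w^s-\mathbf v\|^2+\sum_{r=s}^{t-1}\mathbb E\big[\gamma\|\mathbf w^r-\mathbf v\|^2-\eta F(\mathbf w^r)+4\eta F(\mathbf v)\big]\\&+\mathbb E\sum_{s<t_e\le t}\big[2\langle\mathbf j_e,Q_e\mathbf v\rangle-\|\mathbf j_e\|^2\big].\end{aligned}\tag{5}$$

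*Moreover,*

$$\max_{t\le K}\mathbb E\|\mathbf w^t-\mathbf z\|^2\le6D,\qquad A+J/2\le9D,\qquad Z\le3D.\tag{6}$$

*Proof.* A firing changes the squared distance to $\mathbf v$ by exactly $2\langle\mathbf j_e,Q_e\mathbf v\rangle-\|\mathbf j_e\|^2$. Together with (2), this proves (5).

Now take $s=0$ and $\mathbf v=\mathbf z$. Each firing term is at most $\|Q_e\mathbf z\|^2$, so (4) and the discrete Gronwall inequality give $\mathbb E\|\mathbf w^t-\mathbf z\|^2\le3D(1+\gamma)^K\le6D$. Each firing term is also at most $2\|Q_e\mathbf z\|^2-\|\mathbf j_e\|^2/2$, which gives $A+J/2\le6D+6\gamma KD\le9D$. The last bound follows from (4). ∎

Put $\mathbf y^s=\mathbf w^s-\mathbf z$ for $0\le s<K$, and $\mathbf y^s=0$ for all other integers $s$. Define

$$S_a=\frac1{\tau_a}\sum_s\mathbb E\|Q_a\mathbf y^s\|^2,\qquad B_{a,h}=\frac1h\,\mathbb E\sum_{t\in\mathcal T_a}\sum_{k=1}^h\|Q_a\mathbf y^{t-k}\|^2.$$

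Our goal is to bound $S=\sum_aS_a$, since

$$\sum_{t=0}^{K-1}\mathbb E\Psi(\mathbf w^t)\le4A+2S+2D.\tag{7}$$

Let $h_a$ be the least power of two with $h_a\ge\tau_a$, let $I=\lceil\log T\rceil$, and set

$$\beta_i=\sum_aB_{a,\min\{2^i,h_a\}},\qquad0\le i\le I.$$

Under a regular schedule, a window of length $h\ge\tau_a$ contains between $h/(2\tau_a)$ and $3h/\tau_a$ firings of $a$. Thus $S_a/2\le B_{a,h}\le3S_a$ for such $h$, and

$$\sum_aB_{a,2^i}\le6\beta_i,\qquad S\le2\beta_I.\tag{8}$$

**Lemma 2.** *(One Iteration). We have $\beta_0\lesssim\chi^2D$ and $\sum_s\mathbb E\|\mathbf y^{s+1}-\mathbf y^s\|^2\lesssim\chi D$.*

*Proof.* Let $\mathbf g^t$ collect the stochastic gradients of iteration $t$. Assumption 1 gives $\sum_{t\le K}\mathbb E\|\eta\mathbf g^t\|^2\le2A$. For a firing $e$ at time $t\le K$,

$$Q_e\mathbf y^{t-1}=\mathbf j_e-Q_e\mathbf z+\eta Q_e\mathbf g^t+Q_e\sum_{e'}\mathbf j_{e'},$$

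where $e'$ ranges over the earlier firings of the same iteration. At most $\chi$ firings of an iteration involve a given client-layer pair. Applying Cauchy–Schwarz on each pair shows that the last terms have total expected squared norm at most $\chi^2J$. Hence $\beta_0\lesssim J+Z+\chi A+\chi^2J$.

Likewise, $\|\mathbf w^t-\mathbf w^{t-1}\|^2\le2\|\eta\mathbf g^t\|^2+2\chi\sum_{t_e=t}\|\mathbf j_e\|^2$. Both claims now follow from (6), which also bounds the two boundary increments of $\mathbf y$. ∎

**Lemma 3.** *(Displacement at One Scale). Let the schedule be regular and $h=2^i$. For each integer $s$, choose a deterministic integer $s'\in[s,s+h]$. Then*

$$\frac1h\sum_s\mathbb E\|\mathbf y^{s'}-\mathbf y^s\|^2\lesssim D+\sqrt{D\beta_i}.\tag{9}$$

*Proof.* At most $2h$ pairs cross an endpoint of $[0,K)$, and each has expected squared difference at most $6D$. Every other nonzero term has $0\le s\le s'<K$. For these terms, apply (5) with the iterate $\mathbf v=\mathbf w^s$ as comparator. Since $\mathbb E\|\mathbf w^r-\mathbf w^s\|^2\le24D$,

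$$\mathbb E\|\mathbf y^{s'}-\mathbf y^s\|^2\le24\gamma hD+4\eta h\,\mathbb EF(\mathbf w^s)+\sum_{s<t_e\le s'}\mathbb E\big[2\|\mathbf j_e\|\|Q_e\mathbf y^s\|+\|Q_e\mathbf z\|^2\big].$$

Sum over $s$ and divide by $h$. A firing $e$ occurs only for $t_e-h\le s<t_e$. By Cauchy–Schwarz, the result is at most

$$24\gamma KD+4A+2\Big(J\sum_aB_{a,h}\Big)^{1/2}+Z.$$

Now use (6) and (8). ∎

**Lemma 4.** *(Doubling the Window). For a regular schedule and $i<I$,*

$$\sqrt{\beta_{i+1}}\le\sqrt{\beta_i}+C\sqrt{\chi\big(D+\sqrt{D\beta_i}\big)}.\tag{10}$$

*Proof.* Let $h=2^i$. Regard $\beta_{i+1}$ as the weighted squared $L^2$ norm of the array $(Q_a\mathbf y^{t-k})_{a,t,k}$. For each $a$ with $h_a>h$, replace the entries with $h<k\le2h$ by $Q_a\mathbf y^{t-k+h}$. The new array has squared norm exactly $\beta_i$.

The affected aggregators have $\tau_a>h$, so each fires at most twice in $h$ consecutive iterations. By (1), the difference between the two arrays has squared norm at most

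$$\frac{\chi}{h}\sum_s\mathbb E\|\mathbf y^{s+h}-\mathbf y^s\|^2.$$

The triangle inequality and Lemma 3 give (10). ∎

The coefficient of $\sqrt{\beta_i}$ in (10) is exactly one. A larger constant would compound to a power of $T$. The four lemmas yield our main estimate.

**Theorem 1.** *(Oracle Inequality for Arbitrary Regular Clocks). Under Assumption 1, for every regular schedule, all states $\mathbf w^0,\mathbf z$, and every $K\ge T$ with $\gamma K\le1/2$,*

$$\frac1K\sum_{t=0}^{K-1}\mathbb E\Psi(\mathbf w^t)\le\Lambda\Big(\Psi(\mathbf z)+\frac{\|\mathbf w^0-\mathbf z\|^2}K\Big),\tag{11}$$

*where $\Lambda=C\chi^2\min\{\log^4(2T),\,m^2\}\ge1$.*

*Proof.* By (6)–(8), it suffices to bound $\beta_I$, and we may assume $D>0$. Put $b_i=1+\sqrt{\beta_i/D}$. Lemma 4 gives $b_{i+1}\le b_i+C\sqrt{\chi b_i}$, and therefore

$$\sqrt{b_{i+1}}\le\sqrt{b_i}+C\sqrt\chi/2.$$

Lemma 2 gives $b_0\lesssim\chi$. Hence $b_I\lesssim\chi(1+I)^2$ and $\beta_I\lesssim\chi^2(1+I)^4D$.

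For the bound in terms of $m$, let $\beta^*=\max_i\beta_i$, which is finite by (6). Fix $i$ and one clock, with firing set $\mathcal T$ and window $h=\min\{2^i,h_a\}$. Summing over the aggregators of this clock,

$$\sum_aB_{a,h}\le2\sum_aB_{a,1}+\frac{2\chi}h\sum_{t\in\mathcal T}\sum_{k=1}^h\mathbb E\|\mathbf y^{t-1}-\mathbf y^{t-k}\|^2.$$

Since $h<2\tau_a$, each $s=t-k$ is paired with at most four values $s'=t-1$. Apply Lemma 3 four times, sum over the clocks and maximize over $i$. This gives

$$\beta^*\lesssim\chi^2D+\chi m\big(D+\sqrt{D\beta^*}\big),$$

so $\beta^*\lesssim\chi^2m^2D$. ∎

### C. Convergence Time on Every Instance

From now on, Assumption 2 holds. Let $d(\mathbf w)$ be the distance from $\mathbf w$ to $\mathcal X^*$. The *relaxation time* $\mathcal R$ is the least number not smaller than $T$ such that

$$d(\mathbf w)^2\le\mathcal R\,\Psi(\mathbf w)\quad\text{for all }\mathbf w.\tag{12}$$

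The *halving time* $H$ is the least $K\ge T$ such that $\mathbb E\,d(\mathbf w^K)^2\le d(\mathbf w^0)^2/4$ for every synchronized $\mathbf w^0$. Either quantity is infinite if no such number exists.

**Theorem 2.** *(Two-Sided Bound). Suppose $\gamma=0$ or $18\gamma\Lambda\mathcal R\le1$. Every regular schedule satisfies*

$$\mathcal R/48\le H\le9\Lambda\mathcal R.\tag{13}$$

*If $\mathcal R<\infty$, then $\mathbb E\,d(\mathbf w^t)^2$ decreases by a factor of four every $\lceil8\Lambda\mathcal R\rceil$ iterations, from any initial state. The lower bound also holds for every random or adaptive rule that, for each $K\ge T$, fires each $a$ at most $3K/\tau_a$ times in expectation during the first $K$ iterations.*

*Proof.* For the upper bound, assume $\mathcal R<\infty$ and take $K=\lceil8\Lambda\mathcal R\rceil$. Condition on time $t<K$ and apply (5) with a point of $\mathcal X^*$ nearest to $\mathbf w^t$. Gronwall's inequality gives $\mathbb E\,d(\mathbf w^K)^2\le2\,\mathbb E\,d(\mathbf w^t)^2$. Sum over $t$, and use (12) and then (11) with $\mathbf z\in\mathcal X^*$ nearest to $\mathbf w^0$. We obtain

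$$K\,\mathbb E\,d(\mathbf w^K)^2\le2\mathcal R\Lambda\,d(\mathbf w^0)^2.$$

This holds for every initial state. A time shift of a regular schedule is regular, so the estimate can be iterated.

For the lower bound, let $T\le K<\mathcal R/48$. By the definition of $\mathcal R$, some $\mathbf z$ satisfies $d(\mathbf z)^2>48K\Psi(\mathbf z)$. Start at $\mathbf w^0=\bar{\mathbf z}$. Then $d(\mathbf w^0)\le d(\mathbf z)$ and $D\le2K\Psi(\mathbf z)$. The firing budget implies (4), so (6) gives

$$\mathbb E\|\mathbf w^K-\mathbf z\|^2\le12K\Psi(\mathbf z)<d(\mathbf z)^2/4.$$

By the triangle inequality, $(\mathbb E\,d(\mathbf w^K)^2)^{1/2}>d(\mathbf z)/2\ge d(\mathbf w^0)/2$. ∎

**Corollary 1.** *Let $\gamma=0$. If two regular schedules on the same aggregators satisfy $\tau'_a\le\tau_a$ for all $a$, then $H'\le432\Lambda'H$, whatever their offsets.*

*Proof.* We have $\Psi'\ge\Psi$ and $T'\le T$, so $\mathcal R'\le\mathcal R$. Apply (13). ∎

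Moving a layer to the server side lowers its edge period to one. In the setting of [1], a shallower cut therefore never costs more than an absolute factor, and its gain is $\mathcal R/\mathcal R'$ up to absolute factors.

The gain can be large. Take one edge with two clients and a two-dimensional layer with edge period $\tau$. Let the losses be half the squared distances to two lines meeting at a small angle $\vartheta$. Then

$$d(\mathbf w)^2\lesssim\big(F(\mathbf w)+\|\mathbf w-\bar{\mathbf w}\|^2\big)/\vartheta^2.$$

Testing unit vectors on the bisector and on the two lines shows that $\mathcal R\asymp T+(1/\eta+\tau)/\vartheta^2$. With $\eta=1$, moving the layer to the server gains a factor of order $\tau$. With $\eta\le1/T$, it gains only a constant.

### D. Other Schedules and Quadratic Losses

**Theorem 3.** *Let $\gamma=0$.*

*(a) Every bounded schedule has $H\lesssim\chi^2T\,\mathcal R$.*

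*(b) If each $a$ fires independently with probability $1/\tau_a$ in each iteration, then $H\lesssim\chi^2\mathcal R$.*

*(c) If the $f_n$ are quadratic, every periodic schedule has $H\lesssim\chi^2\log^2(2T)\,\mathcal R$.*

*Proof.* Take $\mathbf z\in\mathcal X^*$. By (7) and the proof of Theorem 2, it suffices to bound $S/D$ by the stated factors.

(a) For $s\ge0$, let $t$ be the first firing of $a$ after $s$. Then

$$\|Q_a\mathbf y^s\|^2\le2\|Q_a\mathbf y^{t-1}\|^2+2\tau_a\sum_{r=s}^{s+\tau_a-1}\|Q_a(\mathbf y^{r+1}-\mathbf y^r)\|^2.$$

Each $t$ serves at most $\tau_a$ values of $s$. Hence (1) and Lemma 2 give $S\lesssim\chi^2TD$.

(b) Independence gives $S=\beta_0$, and Lemma 2 applies.

(c) Write $\hat{\mathbf y}(\theta)=\sum_s\mathbf y^se^{-\mathrm is\theta}$, and set

$$\lambda=\log(2T),\qquad\Omega=\{\pi/T\le|\theta|\le\pi\},\qquad X=\mathbb E\int_\Omega|\theta|\,\|\hat{\mathbf y}\|^2d\theta.$$

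Let $\tilde{\mathbf y}$ be the sequence with transform $\mathrm i\operatorname{sgn}(\theta)\mathbf 1_\Omega\hat{\mathbf y}$. Extend the clocks periodically to all integers. Define $\tilde S$ and $\tilde\beta_0$ as $S$ and $\beta_0$ with $\tilde{\mathbf y}$ in place of $\mathbf y$. Parseval's identity gives $\tilde S\le S$.

We first compare samples with averages. For a square-summable sequence $\mathbf v$, Parseval's identity on a residue class reads

$$\sum_{s\equiv o\ (\mathrm{mod}\ \tau)}\|\mathbf v^s\|^2=\frac1{2\pi\tau}\int_{-\pi/\tau}^{\pi/\tau}\Big\|\sum_{k=0}^{\tau-1}e^{\mathrm io\theta_k}\hat{\mathbf v}(\theta_k)\Big\|^2d\theta,$$

where $\theta_k=\theta+2\pi k/\tau$ is reduced to $[-\pi,\pi]$. Let $\tau\le T$, and split $\mathbf v$ at frequency $\pi/\tau$. For the low part, the sum does not depend on $o$. For the high part, Cauchy–Schwarz and $\sum_{k=1}^{\tau-1}|\theta_k|^{-1}\lesssim\tau\lambda$ bound it by $C\lambda\int_\Omega|\theta|\|\hat{\mathbf v}\|^2d\theta$, for every $o$.

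Apply this to $Q_a\mathbf y$ and $Q_a\tilde{\mathbf y}$, noting that $S_a$ is the mean over all offsets. The triangle inequality and (1) give

$$S\lesssim\beta_0+\chi\lambda X,\qquad\tilde\beta_0\lesssim\tilde S+\chi\lambda X\lesssim\chi^2D+\chi\lambda X.\tag{14}$$

Next, let $\Sigma$ be the symmetric block-diagonal matrix of client Hessians. For every integer $s$,

$$\mathbf y^{s+1}-\mathbf y^s+\eta\Sigma\mathbf y^s=\boldsymbol\xi^s-\sum_{e:\,t_e=s+1\in[1,K]}\mathbf j_e.$$

Here $\boldsymbol\xi$ consists of the gradient noise and two boundary terms: $\mathbf y^0$ at $s=-1$ and $\mathbf z-\mathbf w^K$ at $s=K-1$. The noise terms are martingale differences with total variance at most $2A$. Thus $\mathbb E\|\hat{\boldsymbol\xi}(\theta)\|^2\lesssim D$ for every $\theta$.

Take Fourier transforms and pair with $\hat{\mathbf y}$. Since $\Sigma$ is symmetric, the imaginary part of the left side is $\sin\theta\,\|\hat{\mathbf y}\|^2$. Multiplying by $\operatorname{sgn}\theta$ and integrating over $\Omega$ gives

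$$\begin{aligned}\mathbb E\int_\Omega|\sin\theta|\|\hat{\mathbf y}\|^2d\theta&\lesssim\mathbb E\int_\Omega\|\hat{\boldsymbol\xi}\|\|\hat{\mathbf y}\|d\theta+\mathbb E\sum_{1\le t_e\le K}\|\mathbf j_e\|\|Q_e\tilde{\mathbf y}^{t_e-1}\|\\&\lesssim\sqrt{\lambda DX}+\sqrt{J\tilde\beta_0}.\end{aligned}$$

Finally, $|\theta|\lesssim|\sin\theta|+|e^{\mathrm i\theta}-1|^2$. Lemma 2 and (14) therefore yield $X\lesssim\chi D+\sqrt{\chi\lambda DX}$. Hence $X\lesssim\chi\lambda D$, and $S\lesssim\chi^2\lambda^2D$. ∎

## IV. Tightness Results

### A. Construction Settings

We use two clients and $T$ layers indexed by $c\in\mathbb Z_T$. The only aggregators are those of the cloud, all with nominal period $T$, so $\chi=1$. A model is $\mathbf x=(x_*,(x_c)_c)$, where the extra coordinate $x_*$ belongs to layer $0$. Let $U$ change the sign of every $x_c$ and preserve $x_*$. For a closed convex cone $\mathcal C$, take

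$$f_1=\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2,\qquad f_2=\tfrac12\operatorname{dist}(\cdot,U\mathcal C)^2,$$

with exact gradients and $\eta=1$. These losses are convex and $1$-smooth, so both assumptions hold with $\gamma=0$. Each local step is a projection.

The *aligned* schedule fires all layers at multiples of $T$. One round of it is the map $(\Pi_{\mathcal C}+\Pi_{U\mathcal C})/2$.

For a nonempty $\mathcal E\subset\mathbb Z_T$, the *$\mathcal E$-schedule* fires layer $c$ when $t-c\in\mathcal E$. It is bounded. For $\mathcal E=\{0\}$, it is the periodic *round-robin* schedule, which communicates exactly as much as the aligned one.

The $\mathcal E$-schedule preserves states of the form $(\mathbf x,U\mathbf x)$. On them it acts by

$$\mathbf x^t=P_t\Pi_{\mathcal C}\mathbf x^{t-1},\tag{15}$$

where $P_t$ sets $x_c$ to zero whenever $t-c\in\mathcal E$.

**Lemma 5.** *(Slow Orbits). Suppose $x_*=0$ on $\mathcal C\cap U\mathcal C$. Suppose also that (15) has a solution with $|x_*^t|=r\rho^t$, where $r>0$ and $0<\rho<1$, whose other coordinates have norm at most $r/3$ at $t=0$. Then $H\ge1/(6(1-\rho))$.*

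*Proof.* Start both clients at $(x_*^0,0)$, so that $d(\mathbf w^0)=r$. The maps in (15) are nonexpansive, so this run stays within $r/3$ of the given solution. Hence $d(\mathbf w^t)\ge r\rho^t-r/3>r/2$ whenever $t(1-\rho)<1/6$. ∎

For a function on $\mathbb Z_T$, write $\Delta_k\varphi(s)=\varphi(s+k)-\varphi(s)$ and $\Delta=\Delta_{-1}$. Norms and inner products use counting measure, and $|s|$ is the cyclic distance to zero.

**Lemma 6.** *(A Cone from a Profile). Let $\varphi:\mathbb Z_T\to[0,M]$ vanish on $\mathcal E$ and have mean at least $M/32$. Let $0<\kappa\le M$ satisfy $|\Delta\varphi|\le\kappa$, $\|\Delta\varphi\|^2\le\kappa^2|\mathcal E|$, and*

$$\langle\Delta\varphi,\Delta_k\varphi\rangle\le\kappa\sum_{s\in\mathcal E}\varphi(s+k)\quad\text{for all }k\ne0.\tag{16}$$

*Then there is a cone for which the aligned schedule has $H\lesssim T$, while the $\mathcal E$-schedule has $H\gtrsim TM^2/(\kappa^2|\mathcal E|)$.*

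*Proof.* Set $u_t(c)=\kappa+\varphi(t-c-1)$, $r=3\|u_0\|$, and $\mathbf p_t=(r,u_t)$. Let $\mathcal C$ be the cone generated by the $\mathbf p_t$, which all have the same norm.

We have $r\le6M\sqrt T$. Every convex combination of the $u_t$ has nonnegative entries with mean at least $M/32$, so its norm is at least $r/192$. Consequently, the cosine of the angle between nonzero points of $\mathcal C$ and $U\mathcal C$ is at most $c_0=(1+192^{-2})^{-1}<1$. The cones therefore meet only at zero. An aligned round multiplies the squared norm by at most $(1+c_0)/2$, which proves the first claim.

Put $\mathbf q=P_0\mathbf p_0$ and $\rho=\langle\mathbf q,\mathbf p_1\rangle/\|\mathbf p_1\|^2>0$. Substituting $s=-c$ gives

$$(1-\rho)\|\mathbf p_1\|^2=\tfrac12\|\Delta\varphi\|^2+\kappa\sum_{s\in\mathcal E}\big(\kappa+\varphi(s-1)\big)\in\big(0,3\kappa^2|\mathcal E|\big].\tag{17}$$

The vector $\mathbf q-\rho\mathbf p_1$ is orthogonal to $\mathbf p_1$. Also, $\rho<1$ and $\langle\mathbf p_1,\mathbf p_{k+1}-\mathbf p_1\rangle\le0$. Thus (16) gives

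$$\begin{aligned}\langle\mathbf q-\rho\mathbf p_1,\mathbf p_{k+1}\rangle&\le\langle\mathbf q-\mathbf p_1,\mathbf p_{k+1}-\mathbf p_1\rangle\\&=\langle\Delta\varphi,\Delta_k\varphi\rangle-\sum_{s\in\mathcal E}\big(\kappa+\varphi(s-1)\big)\varphi(s+k)\le0.\end{aligned}$$

These are the optimality conditions for $\Pi_{\mathcal C}\mathbf q=\rho\mathbf p_1$. By cyclic symmetry and positive homogeneity, $\mathbf x^t=\rho^tP_t\mathbf p_t$ solves (15). Since $\|\mathbf p_1\|^2\gtrsim TM^2$, Lemma 5 and (17) finish the proof. ∎

**Theorem 4.** *(Optimality of the Factors). In each of the following cases, there is an instance on which the aligned schedule has $H\lesssim T$, and hence $\mathcal R\asymp T$ by Theorem 2.*

*(a) For every sufficiently large $T$, round-robin aggregation has $H\gtrsim T\log^4T$.*

*(b) For every $\varepsilon>0$ and infinitely many $T$, a bounded schedule has $H\ge T^{2-\varepsilon}$.*

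*(c) For every sufficiently large $T$, the losses are quadratic and round-robin aggregation has $H\gtrsim T\log^2T$.*

The next three subsections prove the three parts.

### B. Effect of Staggered Aggregation

The recursion (10) allows disagreement of size $i^2$ at distance $2^i$ from a firing. Accordingly, take

$$\mathcal E=\{0\},\qquad\varphi(s)=\ln^2(1+|s|),\qquad M=\ln^2(1+T).$$

With $\sigma(s)=\ln(2+|s|)/(2+|s|)$, we have $|\Delta\varphi(s)|\lesssim\sigma(s)$, and so $\|\Delta\varphi\|\lesssim1$. Since $\varphi$ is even, $\Delta\varphi(1-s)=-\Delta\varphi(s)$. Therefore

$$\langle\Delta\varphi,\Delta_k\varphi\rangle=\tfrac12\|\Delta\varphi\|^2+\tfrac12\sum_s\Delta\varphi(s)\big[\varphi(k+s)-\varphi(k+1-s)\big].$$

For $k\ne0$, split the sum into three ranges.

*1) $|s|\ge4|k|$:* We have $\varphi(k+1-s)=\varphi(s-k-1)$. Both $s+k$ and $s-k-1$ lie within $2|k|\le|s|/2$ of $s$, so the bracket is $O(|k|\sigma(s))$. This range contributes at most

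$$C|k|\sum_{|s|\ge4|k|}\sigma(s)^2\lesssim\ln^2(2+|k|).$$

*2) $|s|\le|k|/4$:* Both arguments lie within $|s|+1$ of $k$, so the bracket is $O((|s|+1)\sigma(k))$. This range contributes at most

$$C\sigma(k)\sum_{|s|\le|k|/4}\ln(2+|s|)\lesssim\ln^2(2+|k|).$$

*3) The remaining $s$:* Here $|\Delta\varphi(s)|\lesssim\sigma(k)$. Both arguments are injective in $s$ and lie within $5|k|$ of zero. Subtracting $\ln^2(1+5|k|)$ from both values bounds the contribution by

$$C\sigma(k)\sum_{j=0}^{5|k|}\big[\ln^2(1+5|k|)-\ln^2(1+j)\big]\lesssim\ln^2(2+|k|),$$

where we used $\sum_{j=1}^p\ln(p/j)\le p$.

Hence $\langle\Delta\varphi,\Delta_k\varphi\rangle\lesssim\varphi(k)$, which is (16) with an absolute $\kappa$. For large $T$, the other conditions of Lemma 6 also hold. The lemma gives $H\gtrsim TM^2\asymp T\log^4T$, proving (a). ∎

### C. Effect of Aggregation Bursts

Fix an integer $q\ge2$, and let $b=4q$ and $T=b^\nu$. Let $\mathcal E$ consist of the residues whose base-$b$ digits are all less than $q$, so that $|\mathcal E|=q^\nu$. Set

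$$\psi_i(s)=\min\{1,\operatorname{dist}(s,\mathcal E)/b^i\},\qquad\varphi=\sum_{i=0}^\nu q^i\psi_i,\qquad M=2q^\nu.$$

Since $\mathcal E\subset[0,T/4)$, we have $\varphi\ge q^\nu/4$ on $[T/2,3T/4]$. Thus the mean of $\varphi$ is at least $M/32$.

The function $\psi_i$ is $b^{-i}$-Lipschitz and differs from one at $O(q^{\nu-i}b^i)$ points. Hence

$$q^i\|\Delta_k\psi_i\|\lesssim q^{\nu/2}2^{-i}\min\{|k|,b^i\}.\tag{18}$$

In particular, $\|\Delta\varphi\|^2\lesssim q^\nu$. We also have $|\Delta\varphi|\le2$.

Represent $k\ne0$ in $[-T/2,T/2]$, and choose $p$ with $b^{p-1}/2<|k|\le b^p/2$. The identity $\langle\Delta\psi_i,\Delta_k\psi_j\rangle=\langle\Delta_{-k}\psi_i,\Delta_1\psi_j\rangle$ lets us place the long difference on either factor. By (18),

$$\langle\Delta\varphi,\Delta_k\varphi\rangle\lesssim q^\nu\sum_{i,j}2^{-i-j}\min\{b^p,b^i,b^j\}\lesssim q^{\nu+p}.$$

Modulo $b^p$, the set $\mathcal E$ lies in $[0,M_p]$, where $M_p=(q-1)(b^p-1)/(b-1)<b^p/4$. Consider the points $s\in\mathcal E$ whose digit of weight $b^{p-1}$ is $q-1$ if $k>0$, and $0$ if $k<0$. There are $q^{\nu-1}$ of them, and they lie within $M_{p-1}<b^{p-1}/4$ of the corresponding end of this interval. For each of them, $\operatorname{dist}(s+k,\mathcal E)\ge b^{p-1}/4$. Therefore

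$$\sum_{s\in\mathcal E}\varphi(s+k)\ge q^{\nu+p-2}/4.$$

For large $\nu$, Lemma 6 applies with $\kappa=Cq^2$ and gives

$$H\gtrsim q^{-4}\,T^{1+\log q/\log(4q)}.$$

Taking first $q$ and then $\nu$ sufficiently large proves (b). ∎

### D. Comparison with Quadratic Losses

Let every coordinate be complex, regarded as two real parameters, and put $\omega=e^{2\pi\mathrm i/T}$. Let $\mathcal C$ be the complex span of the orthonormal vectors

$$\mathbf b_0=\Big(\frac4{\sqrt{17}},(\sqrt{p_0})_c\Big),\qquad\mathbf b_k=\big(0,(\sqrt{p_k}\,\omega^{kc})_c\big),\quad1\le k\le T/2,$$

where $p_0=1/(17T)$ and $p_k=1/T$ for $k\ge1$. Both losses are quadratic, and $\mathcal C\cap U\mathcal C$ is spanned by the $\mathbf b_k$ with $k\ge1$. Since $\langle\mathbf b_0,U\mathbf b_0\rangle=15/17$, an aligned round contracts the distance to this subspace by a factor of $16/17$.

Under round-robin aggregation, $\Pi_{\mathcal C}P_t$ acts on the coefficients in this basis by

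$$\alpha_k\mapsto\alpha_k-\sqrt{p_k}\,\omega^{-kt}\sum_j\sqrt{p_j}\,\omega^{jt}\alpha_j.\tag{19}$$

Substitution shows that (19) maps $\alpha(t)$ to $\alpha(t+1)$ for

$$\alpha_k(t)=\frac{\zeta^t\omega^{-kt}\sqrt{p_k}}{1-\zeta\omega^{-k}},\qquad\text{provided that}\quad\sum_k\frac{p_k}{1-\zeta\omega^{-k}}=1.$$

With $\zeta=1-\mu$, the condition becomes

$$\mu=\frac{p_0}{1-G(\mu)},\qquad G(\mu)=\frac1T\sum_{1\le k\le T/2}\frac1{1-(1-\mu)\omega^{-k}}.$$

For $|\mu|\le1/T$, the $k$-th denominator has modulus at least $3k/T$, so $|G(\mu)-G(0)|\le1$. Moreover,

$$|\operatorname{Im}G(0)|=\frac1{2T}\sum_{1\le k\le T/2}\cot\frac{\pi k}T\gtrsim\log T.$$

For large $T$, Brouwer's fixed-point theorem on this disc gives a solution with $0<|\mu|\lesssim1/(T\log T)$. Consequently,

$$|\alpha_0(0)|^2\gtrsim T\log^2T,\qquad\sum_{k\ge1}|\alpha_k(0)|^2\le T.$$

Taking squared norms in (19) at $t=0$ gives $(1-|\zeta|^2)\|\alpha(0)\|^2=2-\sum_kp_k$. Hence $0<1-|\zeta|\lesssim1/(T\log^2T)$.

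Now $\mathbf x^t=P_t\sum_k\alpha_k(t)\mathbf b_k$ solves (15), with $|x_*^t|=r|\zeta|^t$ and $r=4|\alpha_0(0)|/\sqrt{17}$. At $t=0$, its other coordinates have squared norm at most $r^2/16+T$, which is at most $r^2/9$ for large $T$. Lemma 5 proves (c). ∎

## V. Conclusion

For smooth convex interpolating problems, the frequencies of regular aggregation clocks determine the convergence time of HierSFL up to a factor of order $\log^4T$, and this factor cannot be improved. Quadratic models give the smaller law $\log^2T$. Memoryless clocks remove the factor, whereas bursts can make it nearly linear in $T$.

These are order results with unoptimized constants, and we do not claim that the dependence on $\chi$ or $m$ is optimal. General non-convex losses, delayed messages, and a two-sided bound without interpolation are not covered.

## References

[1] H. Zhang, J. Du, X. Hou, C. Jiang, J. Wang, and D. Niyato, "Convergence analysis of hierarchical split federated learning."

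[2] S. Lee, A. K. Sahu, C. He, and S. Avestimehr, "Partial model averaging in federated learning: Performance guarantees and benefits," *Neurocomputing*, 2023.

[3] A. Douillard *et al.*, "Streaming DiLoCo with overlapping communication: Towards a distributed free lunch," arXiv:2501.18512, 2025.

[4] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

[5] Z. Lin *et al.*, "Hierarchical split federated learning: Convergence analysis and system optimization," *IEEE Trans. Mobile Comput.*, 2025.

[6] J. Dachille, C. Huang, and X. Liu, "The impact of cut layer selection in split federated learning," arXiv:2412.15536, 2024.

[7] Y. Liang *et al.*, "How cut layers and protocols shape the generalization of split learning," arXiv:2612.36372, 2026.

[8] T. Qin, S. R. Etesami, and C. A. Uribe, "Faster convergence of local SGD for over-parameterized models," *Trans. Mach. Learn. Res.*, 2024.

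[9] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[10] F. Hanzely and P. Richtárik, "Federated learning of a mixture of global and local models," arXiv:2002.05516, 2020.

[11] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Rev.*, vol. 38, 1996.

[12] S. Kaplan, "Abstract boundary value problems for linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 20, 1966.

[13] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[14] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, 2004.
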